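\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\qf}{q_{\mathrm{fac}}}
\newcommand{\qe}{q_{\mathrm{ext}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lm}{lm}

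\title{The Cost of Prescribing the Solution Set\\ of Sparse Analysis Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution set of analysis $\ell^1$ regularization is a polyhedron, and Dupuis and Vaiter proved that every nonempty section of a proper face of the unit ball is a solution set for some sensing operator.
We study how many measurements are needed to obtain a prescribed polytope of dimension $d\ge2$, exactly and up to affine isomorphism, when the dictionary is fixed beforehand but has arbitrary finite size.
For every dictionary, we show that the convex hull of generic points requires at least $\max\{m/(d+1)!,\sqrt m\}-d$ measurements, where $m$ is its number of facets.
Hence polytopes with $v$ extreme points cost $\Theta(v^{\lfloor d/2\rfloor})$ measurements in the worst case for fixed $d$, and exponentially many for $v=2d$, although they depend on only $dv$ parameters.
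For polytopes with at most $m$ facets, we prove that the best dictionary needs exactly $\lceil dm/(d+1)\rceil-d+1$ measurements in the worst case.
Finally, our construction determines, up to an additive one, the least dimension of a convex body having all the latter polytopes as proper sections, a quantity introduced by Klee in 1960.
\end{abstract}

\section{Introduction}

We consider the set $X$ of minimizers of the sparse analysis problem, or generalized Lasso,
\begin{equation}\label{eq:reg}
  \min_{x\in\R^n}\ \frac12\|y-\Phi x\|_2^2+\lambda\|D^*x\|_1 ,
\end{equation}
where $D\in\R^{n\times p}$ is a dictionary, $\Phi\in\R^{q\times n}$ takes $q$ measurements, $y\in\R^q$ and $\lambda>0$.
The Lasso is the case $D=\Id$, and graph Total Variation is the case of an incidence matrix.

Write $B_r=\{x:\|D^*x\|_1\le r\}$.
Dupuis and Vaiter~\cite{DV} proved that $X=\A\cap B_r$ for some $r$ and some affine subspace $\A$ on which the minimum of $\|D^*\cdot\|_1$ is $r$.
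They also proved the converse: each such set is a solution set, for an operator with $\Ker\Phi=\dir(\A)$ \cite[Theorem~3.11]{DV}.
It is natural to try to extend this converse from the sections of a given ball to all the polytopes of a given size, by choosing a rich enough dictionary. This leads to our question.
\begin{quote}
\emph{With the best possible dictionary, how many measurements does it take to obtain every polytope with $v$ extreme points, or with $m$ facets, as a solution set?}
\end{quote}

A redundant dictionary can help a great deal on a single polytope.
For example, let the columns of $D$ be the vectors $2^{-d}(1,\varepsilon)\in\R^{d+1}$ with $\varepsilon\in\{-1,1\}^d$, and take
\[
  \Phi=\begin{pmatrix}1&0&\cdots&0\end{pmatrix},\qquad y=2,\qquad \lambda=1 .
\]
Then $X=\{1\}\times\{\xi\in\R^d:\|\xi\|_1\le1\}$.
One measurement thus produces the cross-polytope, for which the Lasso needs $2^d-d$.
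We will see that this gain is fragile. Whatever dictionary has been fixed, a small generic perturbation of the $2d$ vertices raises the cost to at least $2^{d/2}-d$.

\subsection{Previous works}

\paragraph{Uniqueness and solution sets.}
Conditions for $X$ to be a singleton are given in~\cite{Tib,AT,ST,EDA}.
When it is not one, the solutions of maximal support are described in~\cite{BJV}, the extreme points in~\cite{Boyer,DV}, and all the faces in~\cite{DV}.
The last paper is our starting point, and Theorem~\ref{thm:DV} recalls what we use from it.
We know of no earlier lower bound on the number of measurements needed to produce a given solution set that is valid for all dictionaries.

\paragraph{Universal convex bodies.}
The closest results come from a question of Mazur on universal normed spaces, studied by Bessaga~\cite{Bes} and Klee~\cite{Klee}.
Klee calls a convex body \emph{affinely universal} for a class if each member of the class is affinely isomorphic to a proper section of the body.
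For $d$-polytopes with at most $m$ facets, he proved that the least dimension $\kappa(d,m)$ of such a body satisfies
\begin{equation}\label{eq:klee}
  \frac{dm}{d+1}\le\kappa(d,m)\le m-1 .
\end{equation}
The upper bound is given by the simplex.
For $d$-polytopes with at most $v$ vertices, he obtained the lower bound $dv/(d+1)$.
We are not aware of improvements of these bounds, even when the body is required to be a polytope.
If sections contained in the boundary are allowed, Grz\k{a}\'slewicz~\cite{Grz} showed that one non-polyhedral body in $\R^{d+2}$ suffices for all $d$-dimensional convex bodies.

\paragraph{Counting parameters.}
The lower bounds of Bessaga and Klee compare the dimension of a family of polytopes with that of a family of sections.
The same principle gives lower bounds on the extension complexity of generic polytopes~\cite{FRT,Pad}, and we borrow it for the lower bound in Theorem~\ref{thm:facets}.
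For polytopes with $v$ vertices it only gives a bound linear in $v$, so our main lower bound needs another argument.

\subsection{Contributions}

For a $d$-polytope $P$, let $q_D(P)$ be the least $q$ for which some $\Phi\in\R^{q\times n}$, $y$ and $\lambda$ make $X$ affinely isomorphic to $P$, with $q_D(P)=+\infty$ if there is none.
For $m,v\ge d+1$, set
\[
  \qe(d,v)=\min_D\ \sup_{P:\ \le v\text{ vertices}}q_D(P),
  \qquad
  \qf(d,m)=\min_D\ \sup_{P:\ \le m\text{ facets}}q_D(P).
\]
The minima range over all dictionaries, with no restriction on $n$ or $p$.

\paragraph{A lower bound for every dictionary.}
Section~\ref{sec:lower} deals with polytopes given by their extreme points.
\begin{itemize}
\item Fix $D$. If $P$ is the convex hull of a configuration lying outside a proper algebraic set that depends on $D$, and $P$ has $m$ facets, then $q_D(P)+d\ge\max\{m/(d+1)!,\sqrt m\}$ (Theorem~\ref{thm:generic}).
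The Lasso with $n\ge m$ has $q_D(P)+d=m$. On such polytopes it is therefore optimal up to a factor depending only on $d$.
\item Consequently $\qe(d,v)=\Theta(v^{\lfloor d/2\rfloor})$ for fixed $d$, and $\qe(d,2d)\ge2^{d/2}-d$ (Corollary~\ref{cor:ext}).
For fixed $d$, the least dimension of a \emph{polytope} that is affinely universal for $d$-polytopes with at most $v$ vertices is also $\Theta(v^{\lfloor d/2\rfloor})$ (Corollary~\ref{cor:univ-ext}).
\end{itemize}

\paragraph{An optimal dictionary.}
Section~\ref{sec:upper} deals with polytopes given by their facets.
\begin{itemize}
\item We prove that $\qf(d,m)=\lceil dm/(d+1)\rceil-d+1$ (Theorem~\ref{thm:facets}). The Lasso is thus optimal for this class if and only if $m\le2d+1$.
\item The upper bound in~\eqref{eq:klee} can be replaced by $\lfloor dm/(d+1)\rfloor+1$. This determines $\kappa(d,m)$ whenever $d+1$ does not divide $m$ (Corollary~\ref{cor:klee}).
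\item For facets in general position, Total Variation on an explicit graph needs at most $\qf(d,m)+2$ measurements (Section~\ref{sec:tv}).
\end{itemize}

\subsection{Notations}

Throughout, $d\ge2$ and $[k]=\{1,\dots,k\}$.

\paragraph{Vectors and dictionaries.}
For $\xi\in\R^k$ we write $\hat\xi=(1,\xi)\in\R^{k+1}$. The coordinates of this space are numbered from $0$, and $e_0=(1,0,\dots,0)$.
The columns $D_1,\dots,D_p$ of $D$ are its atoms.
To a sign vector $s\in\{-1,0,1\}^p$ we associate the subspace
\[
  T_s=\{x\in\R^n:\langle D_l,x\rangle=0\text{ whenever }s_l=0\}.
\]

\paragraph{Convex sets.}
We write $\aff(C)$, $\dir(C)$ and $\ri(C)$ for the affine hull of a convex set $C$, its direction and the relative interior of $C$.
A $d$-polytope is a bounded polyhedron of dimension $d$; see~\cite{Zie} for the standard facts that we use.
A \emph{section} of $C$ is its intersection with an affine subspace. It is \emph{proper} if it meets $\ri(C)$.

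\section{The solution sets of a fixed dictionary}\label{sec:lower}

This section proves the main lower bound.
Section~\ref{sec:prelim} shows that the facets of a solution set come from atoms restricted to a subspace of dimension at most $q+d$.
If a generic polytope is a solution set, these restricted atoms can be made to follow its facets when its vertices move.
Section~\ref{sec:incident} shows that such a motion requires a subspace of large dimension.
The two facts are combined in Section~\ref{sec:generic}, and Section~\ref{sec:cons} draws the consequences.

\subsection{Preliminary results on solution sets}\label{sec:prelim}

We rely on the following description.

\begin{theorem}[{\cite[Theorem 3.1, Proposition 3.6 and Corollary 3.7]{DV}}]\label{thm:DV}
Let $\bar x\in\ri(X)$ and $s=\sign(D^*\bar x)$. Then $\|D^*\cdot\|_1$ is constant on $X$, and
\[
  X=\{x\in T_s:\Phi x=\Phi\bar x,\ s_l\langle D_l,x\rangle\ge0\text{ for all }l\in[p]\},
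  \qquad \dir(X)=\Ker\Phi\cap T_s .
\]
\end{theorem}

It yields a necessary condition in which $\Phi$, $y$ and $\lambda$ no longer appear.

\begin{lemma}\label{lem:atoms}
Let $P\subset\R^d$ be a $d$-polytope with $q_D(P)\le q<+\infty$.
There exist a sign vector $s$ and a linear map $S\colon\R^{d+1}\to T_s\subset\R^n$ such that
\begin{enumerate}[(i)]
\item $\dim T_s\le q+d$;
\item $S^*Ds=e_0$;
\item for each facet $F$ of $P$, there is $\sigma(F)\in[p]$ such that $S^*D_{\sigma(F)}$ is nonzero and orthogonal to $\hat\xi$ for all $\xi\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an instance with at most $q$ measurements and an affine bijection $\psi\colon\R^d\to\aff(X)$ with $\psi(P)=X$. Take $s$ as in Theorem~\ref{thm:DV}.
The restriction of $\Phi$ to $T_s$ has rank at most $q$ and a kernel of dimension $d$, which gives~(i).

On $X$, the function $\langle Ds,x\rangle=\|D^*x\|_1$ is a constant $r$.
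If $r=0$, then $s=0$ and $X$ is an affine subspace, which is not the case.
We may thus define $S$ by $S\hat\xi=\psi(\xi)/r$. Then $\langle S^*Ds,\hat\xi\rangle=1$ for all $\xi$, which is~(ii).

Since $\aff(X)=\{x\in T_s:\Phi x=\Phi\bar x\}$, we have
$P=\{\xi:s_l\langle S^*D_l,\hat\xi\rangle\ge0\text{ for all }l\}$.
In a finite description of a full-dimensional polytope, each facet is defined by one of the inequalities. This proves~(iii).
\end{proof}

In the other direction, sections of finitely many polytopes are solution sets for a single dictionary.
The choice of $\Phi$ and $y$ below is that of~\cite[Proposition~3.12]{DV}.

\begin{lemma}\label{lem:sections}
Let $Q_1,\dots,Q_L$ be polytopes with dimensions between $d$ and $N$.
There is a dictionary $D$ such that $q_D(P)\le N+1-d$ for every $d$-dimensional section $P$ of one of them.
If $L=1$, one can take $n=\dim Q_1+1$, and if moreover $Q_1$ is a simplex, one can take $D=\Id$.
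\end{lemma}

\begin{proof}
Consider first a single $N$-polytope $Q=\{\zeta\in\R^N:\langle D_l,\hat\zeta\rangle\ge0,\ l\in[p]\}$, described by its facets.
As $Q$ is bounded, the $D_l$ span $\R^{N+1}$ and can be multiplied by positive numbers so that $\sum_lD_l=e_0$.
Take them as atoms. Then $D^*$ is injective and $\|D^*x\|_1\ge x_0$, with equality if and only if $D^*x\ge0$.

Write $\aff(P)=\{\zeta:H\hat\zeta=0\}$, where $H$ has $N-d$ rows.
Set $\Phi x=(x_0,Hx)$, $y=(2,0)$ and $\lambda=1$. The objective of~\eqref{eq:reg} equals
\[
  \frac32+\frac12(x_0-1)^2+\frac12\|Hx\|_2^2+\big(\|D^*x\|_1-x_0\big),
\]
so $X=\{1\}\times P$.
If $Q$ is a simplex, then $D^*$ is invertible, and the change of variable $x\mapsto D^*x$ gives a Lasso problem.

For several polytopes, take the block diagonal matrix of their dictionaries and let $\Phi$ act on the relevant block only.
Every minimizer vanishes on the other blocks, by injectivity.
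\end{proof}

\begin{remark}\label{rem:lasso}
Taking $Q_1=P$ shows that one measurement suffices if $D$ may depend on $P$.
A polytope with at most $m$ facets is affinely isomorphic to a section of the $(m-1)$-simplex, so the Lasso with $n\ge m$ needs at most $m-d$ measurements (the coordinates beyond the first $m$ are left unmeasured).
With exactly $m$ facets it cannot do better. Indeed, the map $\sigma$ of Lemma~\ref{lem:atoms} is injective with values in $\supp(s)$, and $|\supp(s)|=\dim T_s$ when $D=\Id$.
\end{remark}

\subsection{Hyperplanes through moving points}\label{sec:incident}

In this subsection $u=(u_1,\dots,u_v)$ ranges over $(\R^{d+1})^v$, and $\F$ is a nonempty family of $d$-element subsets of $[v]$.

\begin{definition}
An \emph{incident family} is a collection $(a_F)_{F\in\F}$ of polynomial maps $a_F\colon(\R^{d+1})^v\to\R^{d+1}$, none of them identically zero, such that
\begin{equation}\label{eq:inc}
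  \langle a_F(u),u_i\rangle=0\qquad\text{for all $u$ and all }i\in F .
\end{equation}
Its \emph{rank} is the dimension of the real vector space spanned by the maps $a_F$.
\end{definition}

Condition~\eqref{eq:inc} determines $a_F(u)$ only up to a scalar factor, which may depend on $F$ and on all the points.
Well-chosen factors create linear relations between the $a_F$, as Section~\ref{sec:upper} will illustrate.
The next two lemmas limit the number of these relations, whatever the factors.

\begin{lemma}\label{lem:tensor}
An incident family of rank $N$ satisfies $|\F|\le(d+1)!\,N$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the $a_F$.
Fix $b=(b_1,\dots,b_v)$ such that $a_F(b)\ne0$ for all $F$ and any $d$ of the $b_i$ are linearly independent.
For $I\subset[v]$ with $|I|<d$, let $\pi_I\in\R^{(d+1-|I|)\times(d+1)}$ have as rows an orthonormal basis of $\{b_i:i\in I\}^\perp$. Then
\begin{equation}\label{eq:pi}
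  \langle\pi_Ia,\pi_Iz\rangle=\langle a,z\rangle
  \qquad\text{for all }a\in\{b_i:i\in I\}^\perp,\ z\in\R^{d+1}.
\end{equation}
Denote by $i_1(F)<\dots<i_d(F)$ the elements of $F$, and set
\[
  \tau_{F,j}=\pi_{\{i_1(F),\dots,i_{j-1}(F)\}}\,b_{i_j(F)}\in\R^{d+2-j},\qquad j\in[d].
\]
We prove that the tensors
\[
  a_F\otimes\tau_{F,1}\otimes\dots\otimes\tau_{F,d}\in V\otimes\R^{d+1}\otimes\R^d\otimes\dots\otimes\R^2,\qquad F\in\F,
\]
are linearly independent. This suffices, because the space on the right has dimension $(d+1)!\,N$.

Suppose that they satisfy a nontrivial relation with coefficients $c_F$.
Among the sets with $c_F\ne0$, let $G=\{g_1<\dots<g_d\}$ have the lexicographically largest increasing enumeration, and put $g_0=0$.
For $0\le j\le d$, define
\begin{align*}
  \F_j&=\{F\in\F:c_F\ne0\text{ and }i_h(F)=g_h\text{ for }1\le h\le j\},\\
  U_j&=\{u:u_i=b_i\text{ for }1\le i\le g_j\}.
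\end{align*}
We show by induction on $j$ that
\begin{equation}\label{eq:ind}
  \sum_{F\in\F_j}c_F\,a_F(u)\otimes\tau_{F,j+1}\otimes\dots\otimes\tau_{F,d}=0
  \qquad\text{for all }u\in U_j .
\end{equation}

For $j=0$ this is the assumed relation.
Suppose that it holds for $j-1$. Take $u\in U_j$, $z\in\R^{d+1}$ and $t\ne0$, and let $u^t$ be obtained from $u$ by replacing $u_{g_j}=b_{g_j}$ with $b_{g_j}+tz$.
Then $u^t\in U_{j-1}$.
Let $I=\{g_1,\dots,g_{j-1}\}$. For $F\in\F_{j-1}$, the vector $a_F(u^t)$ is orthogonal to $b_i$ for all $i\in I$, by~\eqref{eq:inc}.
Apply the bilinear form $(a,\tau)\mapsto\langle\pi_Ia,\tau\rangle$ to the first two factors in the induction hypothesis at $u^t$.
By~\eqref{eq:pi}, we obtain
\begin{equation}\label{eq:contract}
  \sum_{F\in\F_{j-1}}c_F\,\langle a_F(u^t),b_{i_j(F)}\rangle\ \tau_{F,j+1}\otimes\dots\otimes\tau_{F,d}=0 ,
\end{equation}
where an empty tensor product is $1$.
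By the choice of $G$, each $F\in\F_{j-1}$ has $i_j(F)\le g_j$. There are two cases.
\begin{itemize}
\item If $i_j(F)<g_j$, then $b_{i_j(F)}=u^t_{i_j(F)}$, and the term vanishes by~\eqref{eq:inc}.
\item If $i_j(F)=g_j$, that is $F\in\F_j$, then~\eqref{eq:inc} gives $\langle a_F(u^t),b_{g_j}\rangle=-t\langle a_F(u^t),z\rangle$.
\end{itemize}
Dividing~\eqref{eq:contract} by $-t$ and letting $t\to0$, we get
\[
  \sum_{F\in\F_j}c_F\,\langle a_F(u),z\rangle\ \tau_{F,j+1}\otimes\dots\otimes\tau_{F,d}=0 .
\]
Since $z$ is arbitrary, this is~\eqref{eq:ind}.

Finally, $\F_d=\{G\}$ and $b\in U_d$. Thus $c_Ga_G(b)=0$, a contradiction.
\end{proof}

The factor $(d+1)!$ is harmless for fixed $d$. In high dimension we use a second bound, which comes from the standard diagonal term order on minors (see~\cite{MS}).

\begin{lemma}\label{lem:monomial}
An incident family of rank $N$ satisfies $|\F|\le N^2$.
\end{lemma}

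\begin{proof}
Order the monomials in the coordinates $u_{i,c}$ lexicographically, with
$u_{1,0}>u_{1,1}>\dots>u_{1,d}>u_{2,0}>\cdots$, and write $\lm(f)$ for the leading monomial of a polynomial $f\ne0$.

Let $F=\{i_1<\dots<i_d\}$, and let $\Delta_{F,c}$ be the determinant of the matrix with rows $u_{i_1},\dots,u_{i_d}$ after deletion of column $c$.
Whenever these rows are independent, \eqref{eq:inc} forces $a_F(u)$ to be proportional to $((-1)^c\Delta_{F,c}(u))_{0\le c\le d}$.
Hence the coordinates $a_{F,0}$ and $a_{F,d}$ are nonzero polynomials, and
$a_{F,0}\,\Delta_{F,d}=(-1)^da_{F,d}\,\Delta_{F,0}$.
The leading monomial of each determinant is the product of its diagonal entries. Therefore
\[
  \frac{\lm(a_{F,0})}{\lm(a_{F,d})}=\frac{\lm(\Delta_{F,0})}{\lm(\Delta_{F,d})}=\prod_{j=1}^d\frac{u_{i_j,j}}{u_{i_j,j-1}} .
\]
The $2d$ variables on the right are distinct, so this ratio determines $F$.
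The map $F\mapsto(\lm(a_{F,0}),\lm(a_{F,d}))$ is thus injective.

Polynomials with distinct leading monomials are linearly independent, and the $a_{F,0}$ span a space of dimension at most $N$.
So $\lm(a_{F,0})$ takes at most $N$ values, and the same holds for $\lm(a_{F,d})$.
\end{proof}

\subsection{Generic polytopes as solution sets}\label{sec:generic}

We can now state the main result. Its bound involves neither the dimension $n$ of the signal nor the number $p$ of atoms.

\begin{theorem}\label{thm:generic}
Let $D$ be a dictionary and $v\ge d+1$.
There is a nonzero polynomial $\Psi$ on $(\R^d)^v$ with the following property.
If $\Psi(\xi_1,\dots,\xi_v)\ne0$, then $P=\conv\{\xi_1,\dots,\xi_v\}$ is a $d$-polytope, and its number $m$ of facets satisfies
\begin{equation}\label{eq:main}
  q_D(P)+d\ \ge\ \max\Big\{\frac{m}{(d+1)!},\ \sqrt m\Big\}.
\end{equation}
If the entries of $D$ are algebraic numbers, then $\Psi$ can be chosen with algebraic coefficients.
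\end{theorem}

\begin{proof}
Consider the finitely many triples $(s,\F,\sigma)$, where $s$ is a sign vector, $\F$ is a nonempty family of $d$-element subsets of $[v]$, and $\sigma\colon\F\to[p]$.
Each triple defines the homogeneous linear system
\begin{equation}\label{eq:system}
  \langle D_{\sigma(F)},Su_i\rangle=0,\qquad F\in\F,\ i\in F,
\end{equation}
whose unknown is a linear map $S\colon\R^{d+1}\to T_s$.
Fix a basis of $T_s$ and let $A(u)$ be the matrix of the system.
Let $\theta(u)$ be a minor of $A(u)$ of largest order among those that are not identically zero, with $\theta=1$ if there is none.
Each row of $A(u)$ depends linearly on a single $u_i$, so $\theta$ is homogeneous in each $u_i$.
Hence $\theta(\hat\xi_1,\dots,\hat\xi_v)$ is a nonzero polynomial in $(\xi_1,\dots,\xi_v)$.

Let $\Psi$ be the product of these polynomials over all triples and of the determinants $\det(\hat\xi_{i_0},\dots,\hat\xi_{i_d})$, $i_0<\dots<i_d$.
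If $D$ is algebraic, the bases can be chosen algebraic, and then so are the coefficients of $\Psi$.

Assume that $\Psi(\xi_1,\dots,\xi_v)\ne0$. Then $P$ is a $d$-polytope and each of its facets contains exactly $d$ of the points.
We identify the facets with a family $\F$ of $d$-element subsets of $[v]$.
We may assume that $q=q_D(P)$ is finite.
Lemma~\ref{lem:atoms} provides $s$, $\sigma$ and a solution $S^0$ of~\eqref{eq:system} at $u^0=(\hat\xi_1,\dots,\hat\xi_v)$, such that $\dim T_s\le q+d$ and $(S^0)^*D_{\sigma(F)}\ne0$ for all $F$.

We extend $S^0$ to all $u$. Let $\theta$ be the minor chosen for $(s,\F,\sigma)$, so that $\theta(u^0)\neq0$.
Where $\theta(u)\ne0$, the rows of this minor span the row space of $A(u)$.
Give the unknowns outside its columns the values that they have in $S^0$, solve for the others by Cramer's rule, and multiply the result by $\theta(u)$.
This defines a polynomial map $u\mapsto S(u)$ with $S(u^0)=\theta(u^0)S^0$.
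It solves~\eqref{eq:system} wherever $\theta(u)\ne0$, and hence everywhere.

The maps $a_F(u)=S(u)^*D_{\sigma(F)}$ satisfy~\eqref{eq:inc} and do not vanish at $u^0$, so they form an incident family.
They lie in the range of the linear map that sends $z\in\R^n$ to the polynomial map $S(\cdot)^*z$.
This linear map vanishes on $T_s^\perp$, so the family has rank at most $\dim T_s\le q+d$.
Lemmas~\ref{lem:tensor} and~\ref{lem:monomial} now give~\eqref{eq:main}.
\end{proof}

\begin{remark}
For a fixed $D$, the bound~\eqref{eq:main} holds almost surely when the configuration is drawn from a density.
If the $dv$ coordinates are algebraically independent over $\mathbb Q$, it holds simultaneously for all dictionaries with algebraic entries. These include Total Variation on every graph.
\end{remark}

\subsection{Consequences for polytopes with few extreme points}\label{sec:cons}

Let $M(d,v)$ be the number of facets of the cyclic $d$-polytope with $v$ vertices.
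For fixed $d$ it is $\Theta(v^{\lfloor d/2\rfloor})$.
By the upper bound theorem~\cite{McM}, no $d$-polytope with at most $v$ vertices has more facets.

\begin{corollary}\label{cor:ext}
For all $v\ge d+1$,
\[
  \max\Big\{\frac{M(d,v)}{(d+1)!},\ \sqrt{M(d,v)}\Big\}\ \le\ \qe(d,v)+d\ \le\ M(d,v).
\]
In particular, $\qe(d,v)=\Theta(v^{\lfloor d/2\rfloor})$ as $v\to\infty$ with $d$ fixed, and $\qe(d,2d)\ge2^{d/2}-d$.
\end{corollary}

\begin{proof}
The Lasso gives the upper bound, by Remark~\ref{rem:lasso}.
The cyclic polytope is simplicial, so small perturbations of its vertices preserve its number of facets.
For any given $D$, some of these perturbations satisfy $\Psi\ne0$, and Theorem~\ref{thm:generic} gives the lower bound.
The last claim follows in the same way from the cross-polytope, which is simplicial with $2d$ vertices and $2^d$ facets.
\end{proof}

The result can also be stated without reference to regularization.

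\begin{corollary}\label{cor:univ-ext}
Let $K$ be a polytope such that every $d$-polytope with at most $v$ vertices is affinely isomorphic to a section of $K$, proper or not. Then
\[
  \dim K+1\ge\max\Big\{\frac{M(d,v)}{(d+1)!},\ \sqrt{M(d,v)}\Big\}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sections} gives $\qe(d,v)\le\dim K+1-d$. Apply Corollary~\ref{cor:ext}.
\end{proof}

The simplex of dimension $M(d,v)-1$ has all these polytopes as proper sections, so the order of this bound is sharp for fixed $d$.
The example of~\cite{Grz} shows that the statement is false for general convex bodies.

\section{Arbitrary polytopes as solution sets}\label{sec:upper}

We now determine exactly what can be gained over the Lasso for polytopes with at most $m$ facets.
The inequalities of a polytope are defined only up to positive factors.
In Section~\ref{sec:rescale} we choose these factors so that the inequalities satisfy many linear relations taken from a finite list.
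Section~\ref{sec:optimal} turns the list into an optimal dictionary.
Sections~\ref{sec:klee} and~\ref{sec:tv} apply the same idea to Klee's problem and to Total Variation.

\subsection{Rescaling the inequalities of a polytope}\label{sec:rescale}

The affine functions on $\R^d$ form a vector space of dimension $d+1$. We denote by $\one$ the constant function equal to $1$.
The first lemma obtains one relation for every $d+1$ functions.

\begin{lemma}\label{lem:relations}
Let $(w_i)_{i\in E}$ be affine functions on $\R^d$, all positive at a point $o$, and let $j\ge0$ satisfy $|E|\ge j(d+1)+1$.
After multiplying the $w_i$ by suitable positive numbers, there exist a partition of $E$ into $|E|-j(d+1)$ classes and vectors $R^1,\dots,R^j\in\{-1,0,1\}^E$ such that
\begin{enumerate}[(i)]
\item each $R^h$ is supported in a single class and satisfies $\sum_iR^h_iw_i=0$;
\item $R^1,\dots,R^j$ are linearly independent;
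\item their span contains no nonzero vector whose support meets every class at most once.
\end{enumerate}
These properties persist if the functions of a class are multiplied by a common positive number.
\end{lemma}

\begin{proof}
The last sentence is clear.
Property (iii) follows from (i), because every $R$ in the span satisfies $\sum_{i\in\Gamma}R_iw_i(o)=0$ for each class $\Gamma$.

We obtain (i) and (ii) by induction, starting from the partition into singletons.
After $j-1$ steps there are at least $d+2$ classes. Choose $d+2$ of them and one index in each.
The corresponding functions satisfy a nontrivial relation $\sum_i\mu_iw_i=0$.
Whenever $\mu_i\ne0$, multiply the functions in the class of $i$ by $|\mu_i|$.
Then $R^j=\sign(\mu)$, extended by zeros, is a relation. It is independent of the previous ones by~(iii).
Merging the $d+2$ classes completes the step.
\end{proof}

When $d+1$ divides $m$, this procedure can fall one relation short of what we need.
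The missing relation comes from the Borsuk--Ulam theorem: a continuous odd map from the $d$-dimensional sphere to $\R^d$ has a zero~\cite{Mat}.

\begin{lemma}\label{lem:borsuk}
Let $(w_i)_{i\in E}$ be $2d+2$ affine functions on $\R^d$, all positive at a point $o$.
Assume that $\one$ lies in the interior of the convex cone $C$ that they generate.
Then there exist disjoint sets $A_+,A_-,A_0\subset E$, with $A_+$ and $A_-$ nonempty, and numbers $\alpha_i>0$ such that
\[
  \sum_{i\in A_+\cup A_0}\alpha_iw_i=\sum_{i\in A_-\cup A_0}\alpha_iw_i=\one .
\]
\end{lemma}

\begin{proof}
The cone $C$ is pointed and has dimension $d+1$.
Choose one $w_i$ on each extreme ray, and triangulate $\partial C$ into simplicial cones spanned by these generators.
Coordinates in this triangulation define a continuous map $\gamma\colon\partial C\to\R_+^E$ such that $\sum_i\gamma_i(f)w_i=f$ and $|\supp(\gamma(f))|\le d$.

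The vectors $\mu\in\R^E$ with $\sum_i\mu_iw_i=0$ form a space of dimension $d+1$. Let $\Sigma$ be its unit sphere.
Evaluation at $o$ shows that each $\mu\in\Sigma$ has entries of both signs. Set
\[
  z(\mu)=\sum_{\mu_i>0}|\mu_i|w_i=\sum_{\mu_i<0}|\mu_i|w_i .
\]
The function $z(\mu)$ is positive at $o$, so the ray $\{\one-tz(\mu):t\ge0\}$ leaves $C$.
As it starts in the interior, it meets $\partial C$ for a unique $t=t(\mu)>0$.
This number is continuous in $\mu$, since $1/t(\mu)$ is the gauge of the convex set $\one-C$ at $z(\mu)$.
Put
\[
  \nu(\mu)=\gamma\big(\one-t(\mu)z(\mu)\big),\qquad \phi(\mu)=\big(\mu_i\,\nu_i(\mu)\big)_{i\in E}.
\]
The maps $z$, $t$ and $\nu$ are even. Hence $\phi$ is continuous and odd, and $\phi(\mu)$ has at most $d$ nonzero entries.

Let $W\in\R^{d\times E}$ be a matrix any $d$ columns of which are independent, for instance a Vandermonde matrix.
By the Borsuk--Ulam theorem, $W\phi(\mu)=0$ for some $\mu\in\Sigma$, and then $\phi(\mu)=0$.
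The sets $A_+=\{i:\mu_i>0\}$, $A_-=\{i:\mu_i<0\}$ and $A_0=\supp(\nu(\mu))$ are therefore disjoint.
Since $\one=t(\mu)z(\mu)+\sum_i\nu_i(\mu)w_i$, we can take $\alpha_i=t(\mu)|\mu_i|$ on $A_+\cup A_-$ and $\alpha_i=\nu_i(\mu)$ on $A_0$.
\end{proof}

The two lemmas together place every polytope inside one of finitely many slices of the cube.

\begin{proposition}\label{prop:cube}
Let $P\subset\R^d$ be a $d$-polytope with at most $m$ facets, and let $k=\lfloor m/(d+1)\rfloor$.
There exist $R\in\{-1,0,1\}^{k\times m}$ of rank $k$ and $\beta\in\{0,1\}^k$ such that $P$ is affinely isomorphic to a section of
\[
  Q_{R,\beta}=\{z\in[0,1]^m:Rz=\beta\}.
\]
\end{proposition}

\begin{proof}
Write $P=\{\xi:w_i(\xi)\ge0,\ i\in[m]\}$ with facet-defining functions $w_i$, repeated if necessary. They are all positive at an interior point $o$.
It suffices to rescale them so that $w=(w_1,\dots,w_m)$ satisfies $Rw=\beta$ identically and $w_i\le1$ on $P$ for all $i$.
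Indeed, $w$ is injective because $P$ is bounded, and then $w(P)=w(\R^d)\cap Q_{R,\beta}$.

Since $P$ is bounded, $\one$ is a positive combination of the $w_i$.
By Carath\'eodory's theorem, we may rescale so that $\one=\sum_{i\in B}w_i$, where $(w_i)_{i\in B}$ is linearly independent. In particular $|B|\le d+1$.

\emph{Case 1: $k=1$ or $m-|B|\ge(k-1)(d+1)+1$.}
Lemma~\ref{lem:relations} gives $k-1$ independent relations supported in $[m]\setminus B$; none is needed if $k=1$.
Multiply all the functions outside $B$ by a common small number, so that they are at most $1$ on $P$.
The identity $\sum_{i\in B}w_i=\one$ is a $k$th independent equation, and it bounds the remaining functions by $1$ on $P$.

\emph{Case 2: $k\ge2$ and $m-|B|\le(k-1)(d+1)$.}
Then $m=k(d+1)$ and $|B|=d+1$, so $\one$ is interior to the cone generated by $(w_i)_{i\in B}$.
Apply Lemma~\ref{lem:relations} to $[m]\setminus B$ with $j=k-2$. It gives $k-2$ relations and $d+1$ classes.
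Regard each element of $B$ as an additional class.
In each of the $2d+2$ classes, choose an index $i$ that maximizes $\max_Pw_i$, and apply Lemma~\ref{lem:borsuk} to the set $E$ of chosen indices.

For $i\in A_+\cup A_-\cup A_0$, multiply the functions in the class of $i$ by $\alpha_i$.
Multiply those in each other class by a number small enough to make them at most $1$ on $P$.
The $k-2$ relations are preserved, and we gain
\[
  \sum_{i\in A_+\cup A_0}w_i=\one,\qquad\sum_{i\in A_-\cup A_0}w_i=\one .
\]
The two new rows are independent and supported in $E$, so all $k$ rows are independent by Lemma~\ref{lem:relations}(iii).
Each function in these two sums is at most $1$ on $P$. By the choice of $E$, so is every function in its class.
\end{proof}

\subsection{The optimal number of measurements}\label{sec:optimal}

The previous construction matches the parameter count exactly.

\begin{theorem}\label{thm:facets}
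For all $m\ge d+1$,
\[
  \qf(d,m)=\Big\lceil\frac{dm}{d+1}\Big\rceil-d+1 .
\]
\end{theorem}

\begin{proof}
There are finitely many polytopes $Q_{R,\beta}$ as in Proposition~\ref{prop:cube}, each of dimension at most $m-k=\lceil dm/(d+1)\rceil$.
Applying Lemma~\ref{lem:sections} to those of dimension at least $d$ gives the upper bound.

For the lower bound we count parameters, following~\cite{Bes,Klee}.
There is a nonempty open set $\Omega\subset(\R^d)^m$ such that, for $c\in\Omega$, the inequalities $\langle\hat c_i,\hat\xi\rangle\ge0$ define a $d$-polytope $P_c$ with exactly $m$ facets.
Suppose that $q_D(P_c)\le q$ for all $c\in\Omega$.
By Lemma~\ref{lem:atoms}, each $c$ comes with a sign vector $s$, a map $\sigma\colon[m]\to[p]$ and a linear map $S\colon\R^{d+1}\to T_s$ such that
\[
  \dim T_s\le q+d,\qquad S^*Ds=e_0,\qquad S^*D_{\sigma(i)}\in(\R\setminus\{0\})\,\hat c_i\quad\text{for all }i\in[m].
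\]
For fixed $(s,\sigma)$, the second condition confines $S$ to an affine space of dimension $(d+1)(\dim T_s-1)$, and the third expresses $c$ as a rational function of $S$.
Thus $\Omega$ is covered by finitely many smooth images of manifolds of dimension at most $(d+1)(q+d-1)$.
Since $\Omega$ has positive measure, $(d+1)(q+d-1)\ge dm$.
\end{proof}

By Remark~\ref{rem:lasso}, the best dictionary saves exactly $\lfloor m/(d+1)\rfloor-1$ measurements over the Lasso in the worst case.

\subsection{Consequences for universal convex bodies}\label{sec:klee}

Klee's problem asks for a single body instead of a finite list.
We use only homogeneous relations, which give cones, and we place these cones at different vertices of one polytope.

\begin{corollary}\label{cor:klee}
For $m\ge d+1$, there is a polytope $K$ of dimension $\lfloor dm/(d+1)\rfloor+1$ such that every $d$-polytope with at most $m$ facets is affinely isomorphic to a proper section of $K$.
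Together with Klee's lower bound in~\eqref{eq:klee}, this gives
\[
  \Big\lceil\frac{dm}{d+1}\Big\rceil\le\kappa(d,m)\le\Big\lfloor\frac{dm}{d+1}\Big\rfloor+1,
\]
and the two sides agree if $d+1$ does not divide $m$.
\end{corollary}

\begin{proof}
Let $j=\lfloor(m-1)/(d+1)\rfloor$ and $N=m-j=\lfloor dm/(d+1)\rfloor+1$.
Describe a polytope $P$ by functions $w_1,\dots,w_m$ as in Proposition~\ref{prop:cube}, and apply Lemma~\ref{lem:relations} to all of them.
We obtain $R\in\{-1,0,1\}^{j\times m}$ of rank $j$ such that $w(P)$ is a section of the cone $\{z\ge0:Rz=0\}$.
All coordinates of $w(o)$ are positive, so this cone has dimension $N$ and the section is proper.
Only finitely many cones arise. We regard them as full-dimensional cones $C_1,\dots,C_L$ in $\R^N$.

Choose distinct unit vectors $z_1,\dots,z_L\in\R^N$, so that $\langle z_h-z_l,z_l\rangle<0$ for $h\ne l$.
After a linear automorphism, $C_l$ contains $-z_l$ in its interior.
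After a sufficiently large dilation of the directions orthogonal to $z_l$, its interior also contains $z_h-z_l$ for all $h\ne l$.
The polytope
\[
  K=[-2,2]^N\cap\bigcap_{l\in[L]}(z_l+C_l)
\]
is contained in $z_l+C_l$ and coincides with it near $z_l$.
If $\A\cap C_l$ is a bounded proper section of $C_l$, then for small $\varepsilon>0$ we have
$(z_l+\varepsilon\A)\cap K=z_l+\varepsilon(\A\cap C_l)$, and this is a proper section of $K$.
\end{proof}

\subsection{Illustration for graph Total Variation}\label{sec:tv}

The dictionary of Theorem~\ref{thm:facets} is very large.
A small one does almost as well on polytopes whose $m$ facets are \emph{in general position}, meaning that any $d+1$ of the facet-defining functions $w_1,\dots,w_m$ are linearly independent.
Every convex polygon has this property, because three of its edge lines are never concurrent or all parallel.
The construction is in the spirit of parallel redrawings of graphs~\cite{Whi}.

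Let $j=\lfloor(m-1)/(d+1)\rfloor$.
Join two vertices $a$ and $b$ by an edge and by $j$ internally disjoint paths with $d+1$ edges each, all oriented from $a$ to $b$.
Attach to $b$ a pendant path with $m-j(d+1)$ edges.
The graph has $m+1$ edges and $n=m+2-j$ vertices.
Number the edges so that $ab$ is the first and the final pendant edge is the last, and let $D$ be the incidence matrix.

Let $P$ have $m$ facets in general position.
For each of the $j$ paths, write $w_1=\sum_i\mu_iw_i$, where $i$ runs over the edges of the path. By general position, no $\mu_i$ is zero.
Set $\mu_i=1$ on all other edges, and let
\[
  w_{m+1}=r\one-\sum_{i=1}^m|\mu_i|w_i ,
\]
with $r$ large enough for $w_{m+1}$ to be positive on $P$.
The increments $\mu_iw_i$ have the same sum along every path from $a$ to $b$.
Hence there is an affine map $x\colon\R^d\to\R^n$, necessarily injective, with $D^*x(\xi)=(\mu_iw_i(\xi))_{i\in[m+1]}$. It satisfies
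\[
  \|D^*x(\xi)\|_1=\sum_{i=1}^{m+1}|\mu_i|\,|w_i(\xi)|\ \ge\ \sum_{i=1}^{m+1}|\mu_i|\,w_i(\xi)=r,
\]
with equality if and only if $\xi\in P$.

The converse theorem of~\cite{DV} recalled in the introduction, applied to $\A=x(\R^d)$, shows that $x(P)$ is a solution set for an operator with $n-d$ rows. Therefore
\[
  q_D(P)\le m+2-d-\Big\lfloor\frac{m-1}{d+1}\Big\rfloor\le\qf(d,m)+2 .
\]
For example, to obtain every convex $100$-gon, the Lasso needs $98$ measurements. Total Variation on this graph needs at most $67$, and the best dictionary needs $66$.

\section{Conclusion}

We have measured how far the converse theorem of Dupuis and Vaiter extends when one dictionary has to serve a whole class of polytopes.
For polytopes with at most $m$ facets, redundancy saves about a fraction $1/(d+1)$ of the measurements for large $m$, and no more.
For generic convex hulls in fixed dimension, the cost is governed by the number of facets, even when the number of extreme points is much smaller.

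Two gaps remain. When $v$ is proportional to $d$, our bounds on $\qe(d,v)$ are both exponential but their exponents differ by a factor of two. When $d+1$ divides $m$, our bounds on $\kappa(d,m)$ differ by one.
Our lower bounds also concern exact realization only.
By Lemma~\ref{lem:sections}, a single dictionary realizes any finite list of $d$-polytopes with one measurement each, so an approximate version would have to take the number of atoms into account.

\end{document}
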